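# Characterizing the Label Complexity of Co-Training Style Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In co-training, two learners with different biases teach each other in order to save labeled examples. We determine what kind of difference makes this possible, without assuming two views. The governing quantity is the *equilateral number* $n(\rho)$: the largest $n$ such that the ground truth and $n$ hypotheses of each learner are pairwise at distance about $\rho$. A process that exchanges $O(\log(1/\epsilon))$ classifiers reaches error about $\epsilon$ from $\sup_{\rho\ge\epsilon}\ln(2+n(\rho))/\rho$ labels, up to a factor $O(\log(1/\epsilon))$, however large the hypothesis spaces are. A nearly matching lower bound holds for every method with limited communication whose guarantee rests on approximate errors and differences. The number of rounds is optimal. Finally, we prove a dichotomy for every closed, hereditary assumption on the learners' predictions: above an explicit error threshold a constant number of labels suffices, and below it co-training needs as many labels, in order, as supervised learning.

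## 1 Introduction

Labels are often the expensive part of a learning problem, and semi-supervised learning tries to replace them with unlabeled data. *Co-training* [4] does so by letting two learners provide labels for each other. It was designed for data with two views, but it is also run on a single view with two different learning algorithms [7, 19].

Most of the theory concerns two views. Conditional independence [4, 5], weak dependence [1] and expansion [3] are sufficient conditions for success. Wang and Zhou [16] proposed that views are only one way of obtaining what really matters, a large *difference* between the learners. They also asked why progress ends after some rounds and how to recognize that moment. Their later work [17, 18] refined the bounds and gave a necessary and sufficient condition for a model of co-training as label propagation on graphs. Balcan and Blum [2] bounded the number of labels for an algorithm that can search all compatible pairs of hypotheses jointly.

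These analyses concern particular procedures or particular assumptions. They do not say how many labels two given learners need if they teach each other as well as possible. So they do not tell us which notion of difference is the right one, or whether a plateau is due to the procedure or to the learners.

In this paper we answer these questions in the realizable PAC setting of [16, 18], allowing the learners to exchange arbitrary messages. We show that the obstacle is a large equilateral set that contains the ground truth and is drawn from both hypothesis spaces. Its size gives nearly matching upper and lower bounds on the number of labels (Theorems 1–3). We show that $\Theta(\log(1/\epsilon))$ rounds are sufficient and can be necessary (Theorem 4). We then find the exact error threshold for every closed, hereditary assumption on the joint predictions of the learners (Theorem 5).

Several tools come from other areas. For a single class, nearly orthogonal and nearly equilateral families characterize the query complexity of statistical query learning, by work of Simon [14], Szörényi [15] and Feldman [6]. Our greedy lists and clipped updates adapt Feldman's method. Our protocols resemble those of Kane et al. [11], who split the data between two parties, whereas we split the knowledge of the hypothesis space. Hu and Peale [8] characterize a different, fully supervised problem involving two classes.

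Section 2 sets up the model, Section 3 proves the main results, Section 4 applies them to specific assumptions, and Section 5 concludes.

## 2 Preliminaries

A *task* $I=(\mathcal D,\mathcal H_1,\mathcal H_2,h^*)$ consists of a distribution $\mathcal D$ on an instance space $\mathcal X$, two finite sets of classifiers $\mathcal X\to\{-1,+1\}$, and a ground truth $h^*\in\mathcal H_1\cap\mathcal H_2$. Write $\mathcal H=\mathcal H_1\cup\mathcal H_2$. The *difference* between two classifiers is
$$d(h,g)=\Pr_{x\sim\mathcal D}[h(x)\ne g(x)],$$
and the *error* of $h$ is $d(h,h^*)$.

In a *protocol*, learner $i$ knows $\mathcal H_i$ and an upper bound on $|\mathcal H|$, but does not know the other learner's space. Both learners see $l$ i.i.d. labeled examples, any number of unlabeled instances, and shared random bits. They alternate nonempty messages, starting with learner 1. Each symbol of a message is either a bit or a member of the sender's space, which the receiver can then evaluate. At the end, a designated learner outputs an arbitrary classifier. Computation is unrestricted.

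The protocol has *length* $C\ge1$ if it sends at most $C$ symbols. It *achieves error $\epsilon$* on a set of tasks if, on each of them, its output has error at most $\epsilon$ with probability at least $3/4$.

Any procedure that retrains the learners $C$ times, on data labeled and selected using their earlier classifiers, is a protocol of length $O(C)$. Confidence scores, gradients and parameters can be sent as bits.

**Definition 1.** *Let $0<\kappa<1$ and $0<\rho\le1/2$. The* equilateral number *$n_\kappa(\rho)$ is the largest $n\ge0$ for which there are $h_1,\dots,h_n\in\mathcal H_1$ and $g_1,\dots,g_n\in\mathcal H_2$ such that any two of the $2n+1$ classifiers $h^*,h_1,\dots,h_n,g_1,\dots,g_n$ have difference in $[(1-\kappa)\rho,(1+\kappa)\rho]$. For $0<\epsilon\le1/2$, put*
$$\Lambda_\kappa(\epsilon)=\sup_{\epsilon\le\rho\le1/2}\frac{\ln(2+n_\kappa(\rho))}{\rho}.$$

A lower bound must concern a set of tasks, since a protocol designed for one task can simply output $h^*$. We use the following set.

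**Definition 2.** *A task $I'$, with spaces $\mathcal H_i'$ and difference $d'$, is a* $\kappa$-copy *of $I$ if there is an injection $\pi:\mathcal H'\to\mathcal H$ that maps each $\mathcal H_i'$ into $\mathcal H_i$, maps ground truth to ground truth, and satisfies $|d(\pi h,\pi g)-d'(h,g)|\le\kappa\,d'(h,g)$ for all $h,g\in\mathcal H'$.*

Suppose that a guarantee for $I$ is deduced from a condition on errors and differences, and that the condition survives both the deletion of wrong hypotheses and these relative perturbations. Then the guarantee holds on all $\kappa$-copies of $I$.

For a probability measure $\nu$ on $[-1,1]$, let $\mathcal D_\nu$ be the law of $(z,x_0,x_1,\dots)$, where $z\sim\nu$ and, given $z$, the $x_j$ are independent signs with mean $z$. We regard each coordinate $x_j$ as a classifier.

We use two standard results. The first is the Chernoff bound. If $\hat\mu$ is the average of $m$ i.i.d. $[0,1]$-valued variables with mean $\mu$, then $\Pr[\hat\mu\ge s]$ for $s>\mu$, and $\Pr[\hat\mu\le s]$ for $s<\mu$, are at most
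$$\exp\Big(-\frac{m(s-\mu)^2}{2\max\{s,\mu\}}\Big).\tag{1}$$
The second is the disjointness bound [10, 13]. Suppose two players with shared random bits hold $A,B\subseteq\{1,\dots,n\}$, with the promise $|A\cap B|\le1$. To decide whether $A\cap B=\emptyset$ with error probability at most $1/3$, they must exchange $\Omega(n)$ bits.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\kappa$ unless stated otherwise, and $c$ denotes positive absolute constants. The operation $\mathrm{clip}$ truncates the values of a function to $[-1,1]$. It never moves a function away from $h^*$ at any point.

## 3 Main Results

Fix $\kappa,\delta\in(0,1)$ and $\epsilon\in(0,1/2]$. Put
$$\eta=\kappa^2/32,\qquad\theta=\eta^2/3,\qquad r_t=(1-\theta)^t/4,\qquad\rho_t=2r_t,$$
and let $T$ be the first index with $r_T\le\epsilon/8$. Given positive integers $n_0,\dots,n_{T-1}$, put
$$N_t=\Big\lceil\frac{2n_t}{\eta}\Big\rceil,\qquad\delta_t=\frac{\delta\theta}{2}(1-\theta)^{T-1-t},\qquad l_t=\Big\lceil\frac{2}{\theta^2r_t}\ln\frac{4N_t+1}{\delta_t}\Big\rceil.$$
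The learners share a pool $\mathcal S$ of $u\ge512\ln(4|\mathcal H|^2/\delta)/(\kappa^2\epsilon)$ i.i.d. instances. Define
$$\langle f,g\rangle=\frac1{4u}\sum_{x\in\mathcal S}f(x)g(x).$$
For two classifiers, $\|h-g\|^2$ is then their difference $d_{\mathcal S}(h,g)$ on the pool.

**Orthogonal Co-Training Process:** *The learners maintain common soft pseudo-labels $f_t:\mathcal S\to[-1,1]$, starting from $f_0=0$. Round $t=0,\dots,T-1$ has three steps.*

1. *Each learner builds a new list from its own space. A hypothesis $h$ is admissible if*
$$(1-\eta^2)r_t\le\|h-f_t\|^2\le r_t$$
*and $|\langle h-f_t,g-f_t\rangle|\le\eta r_t$ for every $g$ already on that list. The learner adds admissible hypotheses until it has $N_t$ of them or none remains.*
2. *A learner's candidates are $f_t$ and the functions $\mathrm{clip}(f_t\pm\eta(g-f_t))$ for $g$ on its list. Next, $l_t$ pool points are drawn uniformly with replacement and their true labels are read. A candidate $f$ passes if the average of $(f-h^*)^2/4$ on these points is at most $(1-2\theta)r_t$.*
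3. *Each learner announces a passing candidate if it has one, and the first one announced becomes $f_{t+1}$. If there is none, the process stalls, and each learner outputs the first member of its list (any hypothesis if the list is empty).*

*If all rounds are completed, each learner outputs the member of its space closest to $f_T$.*

The idea is that $h^*$ lies in a known ball around $f_t$. If a learner has few nearly orthogonal directions on the boundary of this ball, then either the ball can shrink or one of those directions is correlated with $h^*-f_t$. Labels are needed only to choose from this short list. It is enough that one of the learners has a short list, and that learner may change from round to round.

**Theorem 1.** *The process is a protocol of length $O(\log(1/\epsilon))$ that uses*
$$l=O\Big(\sum_{t<T}\frac{\ln n_t}{\rho_t}+\frac{\ln(2/\delta)}{\epsilon}\Big)\tag{2}$$
*labeled examples. With probability at least $1-\delta$, one of the following holds.*

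*(a) It completes all rounds, and both outputs have error at most $\epsilon$.*

*(b) It stalls in a round $t$ with $n_\kappa(\rho_t)\ge n_t$, and both outputs have error in $[(1-\kappa)\rho_t,(1+\kappa)\rho_t]$.*

*Proof.* We have $T=O(\log(1/\epsilon))$, and an announcement needs at most one classifier and $O(1)$ bits. The positions drawn in Step 2 are independent of the data. We may therefore draw them in advance and fill them with labeled examples, so $\sum_tl_t$ ordinary i.i.d. labeled examples suffice. Since $1/r_t\le(8/\epsilon)(1-\theta)^{T-1-t}$ for $t<T$, summing the $l_t$ gives (2).

*Two good events.* Let $\beta=\kappa^2\epsilon/512$. By (1) and a union bound, with probability at least $1-\delta/2$ all pairs in $\mathcal H$ satisfy
$$(d_{\mathcal S}-d)^2\le2\beta\max\{d_{\mathcal S},d\}\le 2\beta\,(d_{\mathcal S}+|d_{\mathcal S}-d|).$$
Solving this inequality gives
$$|d_{\mathcal S}-d|\le\sqrt{2\beta d_{\mathcal S}}+2\beta\le\frac\kappa4\max\{d_{\mathcal S},\epsilon/4\}.\tag{3}$$

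Round $t$ has at most $4N_t+1$ candidates, and they are fixed before its points are drawn. By (1), each candidate $f$ violates the following rule with probability at most $\exp(-l_t\theta^2r_t/2)$:
$$\begin{aligned}\|f-h^*\|^2>(1-\theta)r_t&\ \Longrightarrow\ f\text{ fails},\\ \|f-h^*\|^2\le(1-3\theta)r_t&\ \Longrightarrow\ f\text{ passes}.\end{aligned}\tag{4}$$
Since $\sum_t\delta_t\le\delta/2$, both (3) and (4) hold throughout with probability at least $1-\delta$. Assume that they do.

*Progress.* Initially $\|f_0-h^*\|^2=r_0$. By (4), $\|f_t-h^*\|^2\le r_t$ for every $f_t$ produced. If the process completes, an output $h$ satisfies $\|h-f_T\|\le\|h^*-f_T\|$. Hence $d_{\mathcal S}(h,h^*)\le4r_T\le\epsilon/2$, and (3) gives (a).

*A stall forces both lists to be full.* Suppose the process stalls in round $t$. Write $f=f_t$, $r=r_t$ and $v=h^*-f$. By (4), every candidate has squared distance more than $(1-\eta^2)r$ from $h^*$. In particular,
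$$(1-\eta^2)r<\|v\|^2\le r.$$
Let $g$ be on either list and put $w=g-f$. The two candidates made from $g$ give
$$(1-\eta^2)r<\min_\pm\|v\pm\eta w\|^2\le r-2\eta|\langle v,w\rangle|+\eta^2r,$$
so $|\langle v,w\rangle|<\eta r$. Thus $h^*$ is still admissible for both final lists. Neither learner ran out of admissible hypotheses, so both lists have $N_t$ members.

*Extracting an equilateral set.* Fix the deviation $w=g-f$ of a member of the first list. Suppose that $q\ge1$ deviations $w_1,\dots,w_q$ from the second list satisfy $|\langle w,w_j\rangle|>\kappa r/4$. With suitable signs,
$$\frac{q\kappa r}{4}<\Big\langle w,\sum_j\pm w_j\Big\rangle\le r\sqrt{q+q^2\eta}.$$
Since $\kappa^2/16=2\eta$, this gives $q<1/\eta$.

Keep $n_t$ members of the first list, and discard every member of the second list that has such an inner product with one of them. At least $N_t-n_t/\eta\ge n_t$ members remain, and we keep $n_t$ of those.

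Together with $h^*$, we now have $2n_t+1$ classifiers. Their deviations from $f$ have squared norms in $[(1-\eta^2)r,r]$ and pairwise inner products of absolute value at most $\kappa r/4$. Any two of them therefore satisfy
$$|d_{\mathcal S}-\rho_t|\le(\eta^2+\kappa/4)\rho_t\le\kappa\rho_t/2.$$
Since $\rho_t>\epsilon/4$, (3) gives $|d-\rho_t|\le\kappa\rho_t$. Hence $n_\kappa(\rho_t)\ge n_t$. The same computation applies to $h^*$ and any member of either list, which proves (b). □

If $n_t>n_\kappa(\rho_t)$ whenever $\rho_t\ge\epsilon$, the output has error at most $(1+\kappa)\epsilon$ in both cases. For example, suppose that $n_\kappa(\rho)\le N$ for $\epsilon\le\rho\le a$. Using $n_\kappa(\rho)<|\mathcal H|$ at the larger scales, (2) becomes
$$l=O\Big(\frac{\ln|\mathcal H|}{a}+\frac{\ln((N+2)/\delta)}{\epsilon}\Big).\tag{5}$$
The first term is the cost of initial classifiers of error $a$, as in [16]. The cost of all further improvement is independent of $|\mathcal H|$.

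If a classifier $h^0$ with pool error at most $a<1/2$ is already available, we can instead start from $f_0=(1-2a)h^0$ and $r_0=a(1-a)$, since then $\|f_0-h^*\|^2\le r_0$. Only the scales $\rho\le2a(1-a)$ then matter.

We next show that an equilateral set obstructs every protocol. The reason is that the learners must locate the one member that they have in common.

**Lemma 1.** *Fix $\mathcal D$ and distinct classifiers $e_1,\dots,e_n$, where $n\ge2$. Let $\mathcal F$ consist of the tasks with $\mathcal H_1=\{e_j:j\in A\}$, $\mathcal H_2=\{e_j:j\in B\}$ and $|A\cap B|=1$. Suppose that*

*(i) no classifier is within difference $\epsilon$ of more than $s$ of the $e_j$;*

*(ii) each sequence of $l$ instances can be assigned at most $K$ labelings so that, for every $j$, they include the labeling by $e_j$ with probability at least $11/12$ over the sequence.*

*If a protocol of length $C$ achieves error $\epsilon$ on $\mathcal F$ with $l$ labels, then $K(C+s)\log n\ge cn$.*

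*Proof.* We solve disjointness on inputs $A,B$. The players draw all instances using their shared random bits. They run the protocol once for each assigned labeling, abandoning any run that is undefined or exceeds length $C$. After each run, the player holding the output sends the indices $j$ in its own set for which $e_j$ is within $\epsilon$ of that output. The other player reports whether one of these indices lies in its set. They declare an intersection exactly when this happens in some run.

They never err on disjoint sets. If $|A\cap B|=1$, then with probability at least $3/4-1/12=2/3$ the true labeling is tried and its run succeeds, so the common index is found. Each symbol or index takes $O(\log n)$ bits, for a total of $O(K(C+s)\log n)$. The disjointness bound completes the proof. □

**Theorem 2.** *Suppose a task $I$ has $n=n_\kappa(\rho)\ge2$. Every protocol of length $C$ that achieves error $(1-\kappa)\rho$ on all $\kappa$-copies of $I$ uses*
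$$l\ge\frac1{24\rho}\log_2\frac{cn}{(C+\kappa^{-2})\log n}\tag{6}$$
*labeled examples, even if it is given the distribution of the instances.*

*Proof.* Let $\nu_\rho$ put mass $2\rho$ on $0$ and mass $1/2-\rho$ on each of $\pm1$. Apply Lemma 1 to $\mathcal D_{\nu_\rho}$ with $e_j=x_j$. All pairwise differences equal $\rho$. Each task in $\mathcal F$ is a $\kappa$-copy of $I$: map its ground truth to $h^*$, and map the remaining members of its two spaces injectively to the $h_j$ and the $g_j$ of Definition 1.

If $d(F,x_j)\le(1-\kappa)\rho$ for a classifier $F$, then $\mathbb E[Fx_j\mid z=0]\ge\kappa$. Given $z=0$, the $x_j$ are orthonormal. Bessel's inequality therefore gives (i) with $s=\kappa^{-2}$.

An instance with $z\ne0$ has label $z$. By Markov's inequality, with probability at least $11/12$ at most $24\rho l$ of the $l$ instances have $z=0$. This gives (ii) with $K=2^{24\rho l}$, and (6) follows. □

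This construction also shows that a large *initial* difference is not enough. Add to $\mathcal H_1$ and $\mathcal H_2$, respectively, the publicly known classifiers
$$h_1^0=z+\mathbf 1[z=0],\qquad h_2^0=z-\mathbf 1[z=0].$$
Each has error $\rho$, and their difference $2\rho$ is as large as the triangle inequality allows. The reduction is unchanged. So for large $n$ and $C\le\sqrt n$, improving the error to $(1-\kappa)\rho$ takes $\Omega(\ln n/\rho)$ labels, which is the order needed to learn from scratch. (The bound in [16] involves a different quantity, the difference between a teacher and its retrained student.)

Combining the two theorems gives the characterization.

**Theorem 3.** *Fix $\kappa<1/3$ and a task $I$. Let $l^*(\epsilon,C)$ be the least number of labels with which a protocol of length $C$ achieves error $\epsilon$ on all $\kappa$-copies of $I$. There is a constant $C_\kappa$, depending only on $\kappa$, such that for $0<\epsilon\le1/2$ and $C\ge C_\kappa\log(1/\epsilon)$,*
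$$l^*((1+\kappa)\epsilon,C)\le O\big(\Lambda_{3\kappa}(\epsilon)\log(1/\epsilon)\big),$$
$$l^*((1-\kappa)\epsilon,C)\ge\Omega\big(\Lambda_\kappa(\epsilon)\big)-O\big(\log(2C)/\epsilon\big).$$

*Proof.* We have $(1+\kappa)^2\le1+3\kappa$ and $(1-\kappa)^2\ge1-3\kappa$. So the number $n_\kappa(\rho)$ of any copy is at most the number $n_{3\kappa}(\rho)$ of $I$. Run the process with $\delta=1/4$, taking $n_t=1+n_{3\kappa}(\rho_t)$ when $\rho_t\ge\epsilon$ and $n_t=1$ otherwise. Theorem 1 gives error $(1+\kappa)\epsilon$. Each of the $T+1$ terms in (2) is $O(\Lambda_{3\kappa}(\epsilon))$, which proves the upper bound.

For each $\rho\in[\epsilon,1/2]$ with $n_\kappa(\rho)\ge2$, Theorem 2 gives
$$l^*((1-\kappa)\epsilon,C)\ge\Omega\Big(\frac{\ln(2+n_\kappa(\rho))}{\rho}\Big)-O\Big(\frac{\log(2C)}{\epsilon}\Big).$$
With a large enough constant in the last term, this is trivial when $n_\kappa(\rho)\le1$. Take the supremum over $\rho$. □

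We turn to the number of rounds. Theorem 1 never needs more than $O(\log(1/\epsilon))$ messages. This many can be necessary even when there are no equilateral sets at all.

**Theorem 4.** *For all integers $R,b\ge2$ there is a set of tasks, each with $|\mathcal H|\le b^R$ and $n_{1/4}(\rho)=0$ for every $\rho$, with the following property. Any protocol of length $C$ that has at most $R-2$ messages and achieves error $2^{-R-2}$ on this set with $l$ labels satisfies*
$$2^lC\ge\frac{cb}{R^3\log b}.$$

*Proof.* Take a complete $b$-ary tree of depth $R$. An instance consists of a level $t\in\{1,\dots,R\}$ and independent uniform signs on the nodes of depth $t$. The level has probability $2^{-t}$ for $t<R$ and $2^{1-R}$ for $t=R$. Each leaf is a classifier, which predicts the sign of its ancestor at that level. Two leaves whose ancestors first differ at depth $t$ have difference exactly $2^{-t}$.

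Give each internal node a pointer to one of its children. Learner 2 owns the pointers at even depths, including the root, and learner 1 owns the others. Let $\mathcal H_i$ consist of the leaves whose paths obey learner $i$'s pointers. The only common leaf is $h^*$.

Wrong members of $\mathcal H_1$ have errors $2^{-t}$ with $t$ odd, and wrong members of $\mathcal H_2$ have errors $2^{-t}$ with $t$ even. These differ by a factor of at least $2>5/3$, so $n_{1/4}(\rho)=0$.

Choose the pointers independently and uniformly. We prove the following claim by round elimination, a technique of [12].

*Claim.* Suppose the tree has depth at least $k+2$ and the first speaker does not own the root. After $k$ messages of $m$ bits each, a list of $K$ leaves named by a designated learner contains $h^*$ with probability at most $K/b+k\sqrt{m/b}$.

For $k=0$, the designated learner lacks the pointers of some level. Given its own pointers, each leaf is $h^*$ with probability at most $1/b$.

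For $k\ge1$, fix the protocol's random bits. Let $Z_1,\dots,Z_b$ be the first speaker's pointers in the $b$ subtrees of the root. Let $M$ be the first message and $J$ the root pointer. By independence, the mutual informations satisfy $\sum_jI(Z_j;M)\le m$, and $J$ is independent of $(Z_1,\dots,Z_b,M)$. By Pinsker's and Jensen's inequalities, replacing $Z_J$ with an independent uniform copy changes the law of $(J,M,Z_J)$ by at most $\sqrt{m/b}$ in total variation.

Now take a random input on a tree with one level fewer. The learners sample $(J,M)$ with shared randomness and place their input in subtree $J$. The first speaker samples its other pointers from their conditional law given $(J,M,Z_J)$, arbitrarily if that triple is impossible. The other learner fills its other subtrees uniformly. They then run the remaining $k-1$ messages.

The simulated law is within $\sqrt{m/b}$ of the true one, and the new first speaker does not own the new root. The claim follows by induction.

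To finish, run the given protocol in parallel on all $2^l$ labelings of its sample. The instances can be drawn with shared randomness, since their law does not depend on the pointers. The combined messages can be padded to $m=O(2^lCR\log b)$ bits, with $m\ge2^l$. Rounding each output to a nearest leaf gives a list of $2^l$ leaves that contains $h^*$ with probability at least $3/4$. Thus
$$3/4\le m/b+R\sqrt{m/b},$$
which forces $m\ge b/(16R^2)$. □

On these tasks, with $\epsilon=2^{-R-2}$, Theorem 1 uses $O(R)$ messages and $O(1/\epsilon)$ labels for every $b$. With only $R-2$ messages, the number of labels or the length must grow without bound as $b$ grows.

So far we have described the learners by errors and differences. One might hope that some other measure of diversity would lead to a different obstruction. The last theorem treats all such measures together.

An *assumption* $\mathcal P$ is a sequence of closed sets $P_s$ of probability laws on $\{-1,+1\}^{2s+1}$. A task *satisfies* $\mathcal P$ if the law of
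$$(h^*(x),h_1(x),\dots,h_s(x),g_1(x),\dots,g_s(x))$$
lies in $P_s$ for all $s$, all $h_j\in\mathcal H_1$ and all $g_j\in\mathcal H_2$, with repetitions allowed. Such an assumption is hereditary: it survives the deletion of wrong hypotheses. Examples are conditional independence of the predictions, non-strict bounds on errors and differences, and non-strict bounds on correlations of any order. No convexity is required.

The *exchangeable task* $I_\nu$ has distribution $\mathcal D_\nu$, ground truth $x_0$, and the infinite spaces $\mathcal H_1=\{x_0,x_1,x_3,\dots\}$ and $\mathcal H_2=\{x_0,x_2,x_4,\dots\}$. Define
$$\Phi(\mathcal P)=\sup\Big\{\frac{1-\mathbb E_\nu|z|}{2}:\ I_\nu\text{ satisfies }\mathcal P\Big\},$$
with $\Phi(\mathcal P)=0$ if the set is empty.

**Theorem 5.** *Let $\mathcal P$ be any assumption and let $\epsilon>0$.*

*(a) If $\epsilon>\Phi(\mathcal P)$, some protocol achieves error $\epsilon$ on all tasks satisfying $\mathcal P$, with $l$ and $C$ depending only on $\mathcal P$ and $\epsilon$.*

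*(b) If $\epsilon<\Phi(\mathcal P)$, every protocol that achieves error $\epsilon$ on all tasks satisfying $\mathcal P$ with $|\mathcal H|\le n$ has $2^lC=\Omega(n/\log n)$. The constant depends only on $\mathcal P$ and $\epsilon$.*

*Proof.* (a) Write $\Phi=\Phi(\mathcal P)$ and $\gamma=(\epsilon-\Phi)/2$. A *$k$-certificate* in a task consists of a function $f:\mathcal X\to[-1,1]$ and classifiers $g_0=h^*,g_1,\dots,g_{2k}$, with odd indices in $\mathcal H_1$ and even indices in $\mathcal H_2$, such that
$$\Big|\mathbb E\prod_{j\in J}g_j-\mathbb Ef^{|J|}\Big|\le\frac{5|J|}{k}\qquad\text{for all }J\subseteq\{0,\dots,2k\}.\tag{7}$$
We claim that, for all large $k$, every $k$-certificate in a task satisfying $\mathcal P$ has
$$(1-\mathbb E|f|)/2\le\Phi+\gamma.\tag{8}$$

Otherwise, take counterexamples with $k\to\infty$. Along a subsequence, the laws of $f$ converge weakly to a measure $\nu$ with $(1-\mathbb E_\nu|z|)/2\ge\Phi+\gamma$. For each fixed $J$, (7) gives
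$$\mathbb E\prod_{j\in J}g_j\ \longrightarrow\ \mathbb E_\nu z^{|J|}=\mathbb E\prod_{j\in J}x_j.$$
The law of finitely many signs is a linear function of these moments. So the law of every tuple from $I_\nu$ is a limit of laws of corresponding tuples from tasks satisfying $\mathcal P$. Since each $P_s$ is closed, $I_\nu$ satisfies $\mathcal P$. This contradicts the definition of $\Phi$.

Fix $k\ge3/(2\gamma)$ for which the claim holds, and put $\tau=1/k$. The protocol keeps a common function $f$, initially $0$, and a common list $g_1,\dots,g_j$, initially empty. Its current *tests* are $\operatorname{sign}f$, with $\operatorname{sign}0=1$, and the functions
$$f^p\prod_{i\in J}g_i\qquad(p=0,\dots,2k,\quad J\subseteq\{1,\dots,j\}).$$
In each step, it uses fresh labels to estimate $\mathbb E(h^*-f)w$ within $\tau$ for every test $w$. It then applies the first applicable rule below.

- If the estimate for some $w$ exceeds $2\tau$ in absolute value, replace $f$ by $\mathrm{clip}(f\pm\tau w)$, using the sign of that estimate, and empty the list.
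- If $j=2k$, output $\operatorname{sign}f$.
- Otherwise, the learner responsible for index $j+1$ uses fresh unlabeled data to estimate $\mathbb E(h-f)w$ within $\tau$, for all its hypotheses $h$ and all tests $w$. It sends as $g_{j+1}$ a hypothesis whose estimates all have absolute value at most $4\tau$.

Suppose all estimates are accurate. In the last two cases, $|\mathbb E(h^*-f)w|\le3\tau$ for every test, so $h^*$ is always a valid choice for $g_{j+1}$. In the first case, $\mathbb E(h^*-f)^2$ decreases by at least $2\tau^2-\tau^2=\tau^2$, and its initial value is $1$. The protocol therefore ends within $(k^2+1)(2k+1)$ steps, and we cut it off there.

By Hoeffding's inequality and a union bound, all estimates are accurate with probability at least $3/4$, using $O_k(1)$ labels and $O_k(\log(2|\mathcal H|))$ unlabeled instances.

At termination, $|\mathbb E(g_j-f)w|\le5\tau$ for every test $w$ formed from $g_1,\dots,g_{j-1}$. In a product $\prod_{j\in J}g_j$, replace the factors by $f$ one at a time: first $g_0$, if present, and then the others in decreasing order of index. Each replacement changes the expectation by at most $5\tau$, so (7) holds. By (8) and the test $\operatorname{sign}f$, the output has error
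$$\frac{1-\mathbb E[h^*\operatorname{sign}f]}2\le\frac{1-\mathbb E|f|}2+\frac{3\tau}2\le\Phi+2\gamma=\epsilon.$$

(b) Choose $I_\nu$ satisfying $\mathcal P$ with $(1-\mathbb E_\nu|z|)/2=\epsilon+\gamma$ for some $\gamma>0$. Apply Lemma 1 to $\mathcal D_\nu$ with $e_j=x_j$ and $K=2^l$. By exchangeability, every task in $\mathcal F$ satisfies $\mathcal P$. If $d(F,x_j)\le\epsilon$, then
$$\mathbb E[F\cdot(x_j-z)]\ge1-2\epsilon-\mathbb E|z|=2\gamma.$$
The functions $x_j-z$ are orthogonal and have $L_2$ norm at most $1$. Bessel's inequality gives (i) with $s=1/(4\gamma^2)$, and the lemma completes the proof. □

In case (b), a protocol of length at most $\sqrt n$ needs $\Omega(\log n)$ labels. For fixed $\epsilon$, either learner can succeed alone with $O(\log n)$ labels. The results of this section can be summarized as follows.

- The learners can pass the error level $\rho$ with few labels unless they both contribute many hypotheses to one equilateral set of side $\rho$ through the ground truth.
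- A stall reveals the current error within a factor $1\pm\kappa$. It also certifies such a set, and hence a lower bound for all protocols on the copies of the task.
- Logarithmically many rounds suffice, and can be necessary.
- Under any closed, hereditary assumption, the only obstruction is a ground truth that is exchangeable with wrong hypotheses of both learners.

## 4 Case Study

We now evaluate $\Phi$ and the equilateral number under some concrete assumptions.

### 4.1 From Independent Views to Correlated Learners

Fix $0<a<1/2$ and $0\le\lambda\le1$. Let $\mathcal P(a,\lambda)$ require the following, conditionally on each class of positive probability: every hypothesis has error at most $a$, and
$$\operatorname{Cov}(h,g)\le\lambda\sqrt{\operatorname{Var}h\,\operatorname{Var}g}\qquad(h\in\mathcal H_1,\ g\in\mathcal H_2).$$
Clearing denominators shows that these conditions are closed. Conditionally independent views give $\lambda=0$, but the assumption itself does not mention views.

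**Corollary 1.** *If $(1-a)(1-\lambda)>1/2$, then $\Phi(\mathcal P(a,\lambda))=0$. Otherwise $\Phi(\mathcal P(a,\lambda))=a$.*

*Proof.* Let $I_\nu$ satisfy the assumption. All its pairwise differences equal
$$\rho=(1-\mathbb Ez^2)/2\ge(1-\mathbb E|z|)/2.$$
Since $\rho\le a$, we have $\Phi\le a$.

The probability that both $x_1$ and $x_2$ are wrong is $(\rho+\rho-\rho)/2=\rho/2$. Let $p_y$ be the probability of class $y$, and let $\alpha_y$ be the common error of $x_1$ and $x_2$ on that class. Then
$$\frac\rho2\le\sum_yp_y\big(\alpha_y^2+\lambda\alpha_y(1-\alpha_y)\big)\le\rho\big(1-(1-a)(1-\lambda)\big).$$
If $(1-a)(1-\lambda)>1/2$, this forces $\rho=0$.

Conversely, take the measure $\nu_a$ from the proof of Theorem 2, for which $(1-\mathbb E|z|)/2=a$. On each class, wrong hypotheses have error $a$ and pairwise correlation $(1/2-a)/(1-a)$. This is at most $\lambda$ exactly when $(1-a)(1-\lambda)\le1/2$. □

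For $\lambda=0$, every $a<1/2$ can be boosted, in agreement with [4]. In general there is a sharp boundary. On one side, any positive error is reachable with a number of labels independent of $|\mathcal H|$. On the other, no protocol with bounded labels and length can guarantee any improvement on $a$.

### 4.2 Results without Two Views

In both examples below, the condition is imposed only on hypotheses of error at most $2a$. These include all members of equilateral sets of side $\rho\le a$, so each example yields the label bound (5).

*Diversity may fail on many pairs.* Fix $\lambda<1/2$. Call a pair $h\in\mathcal H_1$, $g\in\mathcal H_2$ *similar* if
$$d(h,g)<(1-\lambda)\big(d(h,h^*)+d(g,h^*)\big).$$
Choose $\kappa$ with $1+\kappa<2(1-\lambda)(1-\kappa)$. Then every pair $(h_i,g_j)$ in Definition 1 is similar. So $n_\kappa(\rho)<N$ unless some $N$ hypotheses of one learner are all similar to some $N$ hypotheses of the other. The total number of similar pairs can be arbitrarily large.

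*Any fixed difference between ensembles is enough.* Write $\|f\|_{\mathcal D}^2=\mathbb Ef^2/4$. Suppose that, for some $\gamma\in(0,1]$, all convex combinations $f_i$ of members of $\mathcal H_i$ satisfy
$$\|f_1-f_2\|_{\mathcal D}\ge\gamma\|f_1-h^*\|_{\mathcal D}.$$
Take $\kappa=\gamma^2/16$, and let $f_1,f_2$ be the averages of the $h_j$ and the $g_j$ in Definition 1. The squared distance between two averages equals the mean cross difference minus half of each mean internal difference. Hence
$$\|f_1-f_2\|_{\mathcal D}^2\le(2\kappa+1/n)\rho,\qquad\|f_1-h^*\|_{\mathcal D}^2\ge(1-3\kappa)\rho/2\ge\rho/4.$$
It follows that $n_\kappa(\rho)\le8/\gamma^2$.

### 4.3 Further Discussion

In [16], the plateau is explained by the two classifiers becoming nearly equal. That kind of plateau depends on the procedure. If both learners hold the same wrong classifier and it fits the labeled data, empirical risk minimization may return it forever. Yet adding one such classifier to both spaces raises each equilateral number by at most one.

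The plateau that no protocol avoids occurs when the differences *equal the errors*, both within and across the learners. Jiang et al. [9] observed approximately this equality for networks trained with different random seeds. This suggests that different seeds alone are a poor source of diversity for co-training, though we have not tested that interpretation.

## 5 Conclusion

We have characterized, through the equilateral number, how many labels two learners need when the guarantee rests on approximate errors and differences. The process attaining the bound uses an optimal order of rounds, and it reports its own error when it stalls. For arbitrary closed, hereditary assumptions, we have identified the exact error threshold for learning with labels and communication independent of the hypothesis spaces.

The results have several limits. The bounds of Theorem 3 differ by a factor $\log(1/\epsilon)$, a factor $3$ in the tolerance and an additive term, and the constants are large polynomials in $1/\kappa$. The lower bounds concern copies of a task, so a method that uses further structure, such as explicit descriptions of both spaces, can do better. The constants in Theorem 5(a) come from compactness and are not explicit. Finally, Step 1 of the process asks a learner for a hypothesis satisfying linear constraints on its predictions, which may be harder than empirical risk minimization. Efficient implementations for specific spaces, and an extension to spaces that do not contain the ground truth, remain open.
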